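# Riemannian Metrics and the Newton Complexity of Convex Cones

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask how many Newton systems are needed to minimize a linear function over the intersection of a given convex cone with an affine subspace. The cone is known, and the subspace is accessible only through such systems, one right-hand side at a time. Methods are deterministic, and all other computation is free. To every regular cone we attach a number $\theta$, defined by inscribed ellipsoids and without reference to barriers. From a centered starting pair, $O(\theta\ln(1/\epsilon))$ systems suffice for relative accuracy $\epsilon\le 1/3$, and $\Omega(\sqrt\theta)$ systems are necessary in the worst case. Neither exponent can be improved. If $D$ is the least distortion with which a Riemannian distance approximates the Thompson distance of the cone, then $D\le\theta\le 4D^3$. The optimal barrier parameter does not determine this complexity: it is proportional to the dimension for some cones with $\theta\le 8$.

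**Keywords** Riemannian geometry · Conic optimization · Interior-point methods · Self-concordant barriers · Information-based complexity · Thompson metric

**Mathematics Subject Classification** 52A21 · 68Q25 · 90C25 · 90C51 · 90C60

## 1 Introduction

Interior-point methods reduce a convex problem to a sequence of linear systems. The general setting is as follows. Let $K$ be a regular (closed, convex, pointed, solid) cone in a finite-dimensional space $E$, and let $K^*\subset E^*$ be the dual cone. Given a subspace $L\subseteq E$ and points $x_0\in\operatorname{int}K$, $s_0\in\operatorname{int}K^*$, consider the problem

$$\mathrm{Opt}=\min\{\langle s_0,x\rangle:\ x\in(x_0+L)\cap K\}.\tag{1.1}$$

A pair $(x,s)\in K\times K^*$ is *feasible* if $x\in x_0+L$ and $s\in s_0+L^\perp$. Its *gap* $\langle s,x\rangle$ is an upper bound for $\langle s_0,x\rangle-\mathrm{Opt}$. A *Newton system* is specified by a symmetric positive definite operator $H:E\to E^*$ and a vector $r\in E^*$. It has the form

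$$Hh+g=r,\qquad h\in L,\quad g\in L^\perp,\tag{1.2}$$

and its solution is unique. Many schemes use the subspace $L$ only through (1.2):

- *Primal path-following* takes $H=F''(x)$, where $F$ is a self-concordant barrier for $K$. Dual path-following takes the inverse Hessian of a barrier for $K^*$.
- *Primal-dual methods* with a symmetric scaling take for $H$ the scaling operator. Their steps may be short or long.
- *Reweighted least squares* and *projection methods* choose $H$ without a barrier.

With a $\nu$-self-concordant barrier, $O(\sqrt\nu\ln(1/\epsilon))$ systems reduce the gap by a factor $\epsilon$, starting on the central path [14]. Denote by $\nu(K)$ the infimum of the parameters of logarithmically homogeneous self-concordant barriers for $K$.

Lower bounds were approached in [15, 16] through Riemannian geometry. The Hessian of a barrier defines a Riemannian distance, which bounds from below the number of steps of any short-step method. Nesterov and Todd [16] showed that the primal-dual central path is shortest up to a factor $\sqrt2$. Nesterov and Nemirovski [15] obtained the factor $O(\nu^{1/4})$ for the primal path. These comparisons fix the barrier and admit only short steps. They leave open which property of the cone determines the number of systems when neither restriction is imposed.

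To make the question precise, we regard (1.2) as an oracle. A *method* knows $K$, $x_0$ and $s_0$, but not $L$. It chooses its calls $(H,r)$ deterministically, using the previous answers $(h,g)$. Its computations are exact and otherwise unrestricted.

Our answer keeps only the Dikin ellipsoids from the theory of barriers. Write $\|h\|_H=\langle Hh,h\rangle^{1/2}$ and $\|g\|_H^*=\langle g,H^{-1}g\rangle^{1/2}$.

**Definition 1.1** We call $(x,s)$ a *Dikin pair* if there is $H\succ0$ such that

$$\{x+h:\|h\|_H\le1\}\subset K,\qquad \{s+g:\|g\|_H^*\le1\}\subset K^*.\tag{1.3}$$

Let $\mathcal D$ be the set of Dikin pairs. The *Dikin parameter* of $K$ is

$$\theta(K)=\sup_{x\in\operatorname{int}K}\theta_x,\qquad \theta_x=\min\{\langle s,x\rangle:(x,s)\in\mathcal D\}.$$

No relation is required between the operators $H$ at different points. A logarithmically homogeneous barrier gives the Dikin pairs $(x,-F'(x))$, so $\theta(K)\le\nu(K)$.

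Define the *eccentricity* of an interior pair by

$$\chi(x,s)=\min\{\langle s,x\rangle/\rho^2:\ \rho>0,\ (x,s)\in\rho\mathcal D\}.$$

We call the pair *centered* if $\chi(x,s)\le4\theta(K)$. For the nonnegative orthant, $\chi(x,s)=\langle s,x\rangle/\min_i x_is_i$, and the centered pairs form a standard wide neighborhood of the central path.

Let $\mathcal N(K,\epsilon)$ be the least $N$ with the following property: for every centered $(x_0,s_0)$, some method finds $\mathrm{Opt}$ within $\epsilon\langle s_0,x_0\rangle$ in at most $N$ calls, for all subspaces $L$. One might expect this number to be governed by $\nu(K)$. The next example shows otherwise.

*Example 1.1* Let $u_+$ be the positive part of $u\in R^n$, and let

$$K_n=\{(\tau,t,u):\ \tau,t\ge0,\ 2\tau t\ge\|u\|_2^2+3\|u_+\|_2^2\}.$$

We shall see that $\nu(K_n)\ge n/25000$. Hence a short-step primal-dual method, started on the central path of any logarithmically homogeneous barrier, needs $\Omega(\sqrt n\ln(1/\epsilon))$ steps. However, $\theta(K_n)\le8$ and $\mathcal N(K_n,\epsilon)=O(\ln(1/\epsilon))$.

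Our main result is that for **every** regular cone and all $\epsilon\in(0,1/3]$,

$$c\sqrt{\theta(K)}\ \le\ \mathcal N(K,\epsilon)\ \le\ C\,\theta(K)\ln\frac1\epsilon .\tag{1.4}$$

Here and below, $c$ and $C$ are positive absolute constants, whose values may change from line to line. Both exponents in (1.4) are optimal. Moreover, a family of cones admits a bounded number of Newton systems per accuracy digit exactly when its Thompson distances are uniformly equivalent to Riemannian distances.

These statements concern information only. The method behind the upper bound projects onto convex sets constructed from $K$, and we do not claim that it can do so in polynomial time. The lower bound does not grow as $\epsilon\to0$. It does not cover randomized methods, such as that of [10], or methods that read the constraint matrix directly.

The closest earlier upper bounds concern $\ell_p$-regression. Bubeck, Cohen, Lee and Li [3] solved this problem in about $n^{|1/2-1/p|}$ iterations, and showed that symmetric barriers for the $\ell_p$-ball, $p\ne2$, have parameter nearly proportional to $n$. Their iteration count was improved in [1]. Abstract primal-dual scalings for general cones, still tied to a barrier, were studied by Tunçel [18]. Geometric lower bounds on $\nu(K)$ can be found in [6, 14].

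The lower bounds of [2, 4] apply to methods that stay near a central path. Ours uses a resisting oracle in the manner of Nemirovski and Yudin [12]. For matrix-vector products, such oracles were constructed in [9, 11].

In Sect. 2 we study the set of Dikin pairs. Section 3 proves the lower bound in (1.4). Section 4 proves the upper bound and extends it to arbitrary interior starting pairs. In Sect. 5 we compare $\theta(K)$ with Riemannian distances (Sect. 5.1), justify Example 1.1 (Sect. 5.2), and show that the exponents are optimal (Sect. 5.3).

## 2 Dikin Pairs

We write $x\succeq y$ if $x-y\in K$, and use the same symbol for $K^*$. We abbreviate $\theta=\theta(K)$. Let us first collect the known results that we need.

**Proposition 2.1**

(i) [13, 14] *A $\nu$-self-concordant barrier satisfies $\langle F'(x),y-x\rangle\le\nu$ for all $y$ in the closure of its domain. If it is a logarithmically homogeneous barrier for $K$, then $\langle -F'(x),x\rangle=\nu$, and (1.3) holds with $s=-F'(x)$ and $H=F''(x)$. Every regular cone has such a barrier.*

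(ii) [5] *If $Q\subset E$ is nonempty, convex and compact, and $V:Q\to E^*$ is continuous, then some $x\in Q$ satisfies $\langle V(x),x'-x\rangle\ge0$ for all $x'\in Q$.*

(iii) [8] *Consider a local minimizer of a $C^1$ function under constraints $\varphi_\omega\le0$. Assume that $\omega$ ranges over a compact metric space, and that $\varphi_\omega$ and its gradient are jointly continuous. Then some nontrivial nonnegative combination of the gradients of the objective and of finitely many active constraints vanishes.*

(iv) [13] *Let a convex function on a Euclidean space have a 1-Lipschitz gradient, and a minimizer within distance $R$ of the starting point. After $k$ gradient evaluations, the fast gradient method has error at most $4R^2/k^2$.*

By duality, $(x,s)\in\rho\mathcal D$ if and only if, for some $H\succ0$,

$$\rho\|z\|_H^*\le\langle z,x\rangle\quad\forall z\in K^*,\qquad \rho\|y\|_H\le\langle s,y\rangle\quad\forall y\in K.\tag{2.1}$$

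In this case the balls of radius $\rho$ around $x$ and $s$ lie in the cones. Therefore, for nonzero $y\in K$ and $z\in K^*$,

$$x\succeq\frac{\rho^2y}{\langle s,y\rangle},\qquad s\succeq\frac{\rho^2z}{\langle z,x\rangle}.\tag{2.2}$$

Taking $y=x$ gives $\chi\ge1$ and $\theta\ge1$. It is also clear from (2.1) that $\mathcal D+(K\times K^*)\subseteq\mathcal D$, and that

$$(x,s)\in\rho\mathcal D\ \Longrightarrow\ (\alpha x,\beta s)\in\sqrt{\alpha\beta}\,\rho\,\mathcal D\qquad(\alpha,\beta>0).\tag{2.3}$$

The next lemma takes the place of convexity of a barrier.

**Lemma 2.1** *The set $\mathcal D$ is closed and convex.*

*Proof* Both cones are solid. Hence (2.1) with $\rho=1$ bounds $H$ and $H^{-1}$ when $(x,s)$ is bounded. This proves closedness, and shows that the minima defining $\theta_x$ and $\chi$ are attained.

Take two Dikin pairs with operators $H_0$, $H_1$, and let $\lambda\in(0,1)$. Choose coordinates in which $H_0=I$ and $H_1$ is diagonal, and put $H=H_1^\lambda$. By the Hölder inequality,

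$$\|y\|_H\le\|y\|_{H_0}^{1-\lambda}\|y\|_{H_1}^{\lambda}\le(1-\lambda)\|y\|_{H_0}+\lambda\|y\|_{H_1}.$$

Since $H^{-1}=(H_1^{-1})^\lambda$, the dual norms satisfy the same inequality. Thus $H$ verifies (2.1) for the convex combination of the pairs. □

The following statement replaces the existence of the central path.

**Lemma 2.2** *For every problem (1.1) and every $\rho>0$, there is a feasible pair in $\rho\mathcal D$ with gap at most $\theta\rho^2$.*

*Proof* Fix $\eta>0$ and put $\theta'=(1+\eta)^2\theta$. Let $(\bar x,\bar s)$ be a Dikin pair with $\langle\bar s,\bar x\rangle\le\theta$. For all $x$ near $\bar x$, the pair $(x,(1+\eta)\bar s)$ belongs to $\mathcal D$ and has gap at most $\theta'$. By Lemma 2.1, a partition of unity gives a continuous map $\hat s$ on $\operatorname{int}K$ with

$$(x,\hat s(x))\in\mathcal D,\qquad\langle\hat s(x),x\rangle\le\theta'.$$

Put $M=\langle s_0,x_0\rangle+\theta'\rho^2$, and choose $R>\max\{M,M/\rho^2\}$. The set

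$$Q=\{x\in x_0+L:\ x\succeq x_0/R,\ \langle s_0,x\rangle\le R\}$$

is convex and compact, lies in $\operatorname{int}K$, and contains $x_0$. Apply Proposition 2.1(ii) to $V=s_0-\rho^2\hat s$. At the resulting point $x$, put $s=\rho^2\hat s(x)$, so that $(x,s)\in\rho\mathcal D$. The choice $x'=x_0$ gives

$$\langle s_0,x\rangle+\langle s,x_0\rangle\le M.\tag{2.4}$$

By (2.2), $x\succeq\rho^2x_0/M$. Thus $x$ is interior to $Q$ in $x_0+L$, and so $s_0-s\in L^\perp$.

The pair $(x,s)$ is feasible, with gap at most $\theta'\rho^2$. By (2.4), these pairs stay bounded as $\eta\to0$, and any limit point has the required properties. □

We conclude with a description of optimal Dikin pairs by contact points, analogous to John's theorem on extremal ellipsoids.

**Lemma 2.3** *Let $x\in\operatorname{int}K$, and let $H$ satisfy the first inclusion in (1.3). Let $s$ minimize $\langle s,x\rangle$ subject to the second inclusion. Use coordinates in which $H=I$.*

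(i) *There are finitely many unit vectors $Y_i\in K$ and weights $\alpha_i>0$ with*

$$\sum_i\alpha_iY_i=x,\qquad\sum_i\alpha_i=\langle s,x\rangle.$$

(ii) *If $\langle s,x\rangle=\theta_x$, they can be chosen together with unit vectors $Z_j\in K^*$ and weights $\beta_j>0$ such that*

$$\langle Z_j,x\rangle=1,\qquad\sum_j\beta_j=\theta_x,\qquad\sum_i\alpha_iY_iY_i^T=\sum_j\beta_jZ_jZ_j^T.$$

*Proof* Apply Proposition 2.1(iii) to the constraints (2.1) with $\rho=1$, indexed by the unit vectors of the cones. The variable is $s$ in case (i), and $(s,H)$ in case (ii).

Stationarity in $s$ gives $\alpha_0x=\sum_i\alpha_iY_i$, where $\langle s,Y_i\rangle=1$. In case (ii), stationarity in $H$ gives the matrix identity, with $\langle Z_j,x\rangle=1$. Its trace shows that $\sum_j\beta_j=\sum_i\alpha_i$. Pairing the first relation with $s$ gives $\sum_i\alpha_i=\alpha_0\langle s,x\rangle$. Hence $\alpha_0\ne0$, and we can normalize it to one. □

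## 3 Lower Bound on the Number of Newton Systems

We answer the calls of a method without fixing $L$. Instead, we maintain subspaces $A\subseteq E$ and $B\subseteq E^*$ with $A\perp B$, such that all answers belong to $A\times B$. Every $L$ with $A\subseteq L\subseteq B^\perp$ is then consistent with these answers.

**Lemma 3.1** *Suppose that when the method stops, there are $y_*\in K$ and $z_*\in K^*$ such that*

$$x_0-y_*\perp B,\qquad s_0-z_*\perp A,\tag{3.1}$$

$$\max\{\langle s_0,y_*\rangle,\langle z_*,x_0\rangle\}\le\tfrac18\langle s_0,x_0\rangle.\tag{3.2}$$

*Then its error is at least $\frac38\langle s_0,x_0\rangle$ for some consistent $L$.*

*Proof* For $L=B^\perp$, the point $y_*$ is feasible, so $\mathrm{Opt}\le\frac18\langle s_0,x_0\rangle$. For $L=A$, every feasible $x$ satisfies

$$\langle s_0,x\rangle\ge\langle s_0-z_*,x\rangle=\langle s_0-z_*,x_0\rangle\ge\tfrac78\langle s_0,x_0\rangle .$$

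The method returns the same number in both cases. □

Each answer adds a linear constraint to each relation in (3.1). We shall arrange that the new constraint takes large values, of both signs, on vectors of the cone. A small multiple of one of these vectors then restores (3.1). The next lemma provides such an answer. We write $\|G\|$ for the spectral norm of a matrix, and $\|G\|_{\rm tr}$ for the sum of its singular values.

**Lemma 3.2** *There is an absolute constant $k_0$ with the following property. Let $A\perp B$ have dimensions at most $N$. Let $\{y_i\}\subset E$ and $\{z_j\}\subset E^*$ be finite families. In each family at most two members are called special, and the others ordinary. Assume that:*

- *the ordinary $y_i$ are orthogonal to $B$, and the ordinary $z_j$ are orthogonal to $A$;*
- *the matrix $G=(\langle z_j,y_i\rangle)$ satisfies $\|G\|\le1$ and $\|G\|_{\rm tr}\ge k+4N$, where $k\ge k_0$;*
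- *the ordinary members carry weights $\pi_i,\pi_j'\ge0$ with $\sum_i\pi_i\le1$ and $\sum_j\pi'_j\le1$.*

*Consider any call $(H,r)$ for which $Hh+g=r$ has no solution in $A\times B$. Then this equation has a solution in $(A+Ra)\times(B+Rb)$, where $A+Ra\perp B+Rb$ and the following hold.*

(i) $\sum_i\langle b,y_i\rangle^2\le32$ *and* $\sum_j\langle z_j,a\rangle^2\le32$.

(ii) *There are ordinary indices $i_\pm$ and $j_\pm$ with $\pm\langle b,y_{i_\pm}\rangle>0$ and $\pm\langle z_{j_\pm},a\rangle>0$. For $i\in\{i_+,i_-\}$ and $j\in\{j_+,j_-\}$,*

$$\langle b,y_i\rangle^2\ge\frac{k\pi_i}{640},\qquad\langle z_j,a\rangle^2\ge\frac{k\pi'_j}{640}.$$

(iii) *For these indices, $|\langle z_j,y_i\rangle|\le Ck^{-1/2}\,|\langle b,y_i\rangle\langle z_j,a\rangle|$.*

*Proof* (1) *Choice of coordinates.* Append to each family a basis multiplied by a small $\eta>0$. The new members are not ordinary. Let $\mathsf Y$ and $\mathsf Z$ be the matrices whose columns are the enlarged families, and put $\tilde G=\mathsf Z^T\mathsf Y$.

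The equation $X\mathsf Y\mathsf Y^TX=\mathsf Z\mathsf Z^T$ has a solution $X\succ0$. The change of coordinates $y\mapsto X^{1/2}y$, $z\mapsto X^{-1/2}z$ preserves the pairing, and gives

$$\mathsf Y\mathsf Y^T=\mathsf Z\mathsf Z^T=:\Sigma .$$

Identify $E$ with $E^*$ in these coordinates, and denote the Euclidean norm by $|\cdot|$.

We have $\tilde G^T\tilde G=(\mathsf Y^T\mathsf Y)^2$. Hence the nonzero singular values of $\tilde G$ are the eigenvalues of $\Sigma$, and $|y_i|^2$ is at most the norm of the $i$th column of $\tilde G$. The same holds for $z_j$ and the rows. For small $\eta$, it follows that

$$\Sigma\preceq2I,\qquad\operatorname{tr}\Sigma\ge k+4N,$$

and that in each family the squared norms of the members that are not ordinary sum to at most 5.

Let $\Pi$ be the orthogonal projector onto $V=(A+B)^\perp$, and put $\Sigma'=\Pi\Sigma\Pi$. Since $\operatorname{codim}V\le2N$, we have $k':=\operatorname{tr}\Sigma'\ge k$.

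(2) *Reduction of the call.* The space is the orthogonal sum $A\oplus B\oplus V$. We look for an answer $h=h_A+h'$, $g=g_B+g'$ with $h_A\in A$, $g_B\in B$ and $h',g'\in V$. The $A$-component of $Hh+g=r$ determines $h_A$ from $h'$, and the $B$-component determines $g_B$. What remains is an equation in $V$,

$$H'h'+g'=r',\tag{3.3}$$

where $H'\succ0$ is a Schur complement. By assumption, $r'\ne0$. By continuity, we can choose $\lambda>0$ such that the operator $M=(I+\lambda H')^{-1}$ on $V$ satisfies $\operatorname{tr}(M\Sigma')=k'/2$. Put $w=Mr'/|Mr'|$.

(3) *Choice of four indices.* Draw $i$ with probability $|\Pi y_i|^2/k'$, and put $\xi=\Pi y_i/|\Pi y_i|$. Then

$$\mathbb E\,\xi\xi^T=\Sigma'/k'\preceq(2/k)I.$$

The variable $\langle\xi,(I-M)\xi\rangle$ lies in $[0,1]$ and has mean $1/2$. Thus it is at least $1/4$ with probability at least $1/3$. Consequently, with probability at least $\frac13-\frac5k-\frac1{10}\ge\frac15$,

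$$i\text{ is ordinary},\qquad|\Pi y_i|^2\ge k\pi_i/10,\qquad\langle\xi,(I-M)\xi\rangle\ge1/4.\tag{3.4}$$

Define $j$ and $\zeta$ in the same way from the second family. With probability at least $1/5$,

$$j\text{ is ordinary},\qquad|\Pi z_j|^2\ge k\pi'_j/10,\qquad\langle\zeta,M\zeta\rangle\ge1/4.\tag{3.5}$$

Draw $\xi_+,\xi_-,\zeta_+,\zeta_-$ independently. Consider the sixteen numbers

$$\langle v,Mv'\rangle,\qquad\langle v,(I-M)v'\rangle,\qquad\langle v,w\rangle,$$

where $v$ runs over the four draws and $\{v,v'\}$ over their six pairs. Each has second moment at most $2/k$. By the Markov inequality, the probability that any of them exceeds $\delta=150/\sqrt k$ in absolute value is at most $32/150^2<5^{-4}$. Fix an outcome in which none of them does, and all four draws satisfy (3.4) or (3.5), respectively. Choose $k_0$ so large that $11\delta\le1/8$.

(4) *The answer.* Put

$$u=\zeta_+-\zeta_--\xi_++\xi_-,\qquad a=Mu+\tau w,\qquad b=-(I-M)u+\tau w.$$

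The product $\langle a,b\rangle$ is a monic quadratic in $\tau$ with nonpositive constant term. Let $\tau$ be a real root. Since $a\perp b$ and $a-b=u$, we have $|a|,|b|\le4$, and hence $|\tau|\le8$. Now (i) follows from $\Sigma\preceq2I$. Further,

$$\pm\langle b,\xi_\pm\rangle\ge\tfrac14-11\delta\ge\tfrac18,\qquad\pm\langle a,\zeta_\pm\rangle\ge\tfrac18.\tag{3.6}$$

Since $a,b\in V$, relations (3.4)–(3.6) give (ii). The selected $y_i$ lie in $A\oplus V$, and the selected $z_j$ lie in $B\oplus V$. Therefore

$$|\langle z_j,y_i\rangle|=|\langle\Pi z_j,\Pi y_i\rangle|\le2\delta\,|\Pi z_j|\,|\Pi y_i|,$$

which together with (3.6) gives (iii).

Finally, $(I-M)a+Mb=\tau w$. Multiplying by $M^{-1}$, we get

$$\lambda H'a+b=\tau r'/|Mr'|.$$

If $\tau=0$, then pairing this equation with $a$ gives $a=0$, contrary to (3.6). Hence suitable multiples of $a$ and $b$ solve (3.3). □

We now apply this lemma to the contact points of an optimal Dikin pair.

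**Theorem 3.1** *For every regular cone, $\mathcal N(K,1/3)\ge c\sqrt{\theta(K)}$.*

*Proof* At least one call is needed, by Lemma 3.1 with $A=B=\{0\}$ and $y_*=0$, $z_*=0$. Thus we may assume that $\theta$ exceeds a large absolute constant.

Choose $x_0$ with $\vartheta:=\theta_{x_0}\ge\theta/2$, and a Dikin pair $(x_0,s_0)$ with gap $\vartheta$. This pair is centered. Take $\alpha_i,Y_i,\beta_j,Z_j$ from Lemma 2.3(ii).

(1) *The state.* Initially,

$$A=B=\{0\},\qquad y_i=\alpha_iY_i,\qquad z_j=\beta_jZ_j,\qquad y_*=0,\qquad z_*=0.$$

We maintain (3.1), together with $y_i\perp B$ and $z_j\perp A$. At each call, the primal vectors will be increased by nonnegative multiples of two vectors of $K$, and the dual vectors by nonnegative multiples of two vectors of $K^*$. Put

$$\bar y=x_0+y_*+\sum_iy_i,\qquad\bar z=s_0+z_*+\sum_jz_j,\qquad m=\langle\bar z,\bar y\rangle .$$

Initially $m=4\vartheta$. All pairings between the cones are nonnegative, so at all times

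$$\langle s_0,y_*\rangle+\langle z_*,x_0\rangle\le m-4\vartheta.\tag{3.7}$$

Consider the state after $N\le\sqrt\vartheta$ calls, and assume that $m\le5\vartheta$. We shall apply Lemma 3.2 to the normalized families

$$\frac{y}{\sqrt{\langle\bar z,y\rangle}},\quad y\in\{x_0,y_*,y_i\},\qquad\qquad\frac{z}{\sqrt{\langle z,\bar y\rangle}},\quad z\in\{s_0,z_*,z_j\}.$$

Zero vectors are omitted. The members coming from $x_0,y_*,s_0,z_*$ are special.

(2) *Verification of the assumptions.* The matrix $G$ of these families is nonnegative. It maps the positive vector with entries $\langle\bar z,y\rangle^{1/2}$ to the one with entries $\langle z,\bar y\rangle^{1/2}$, and $G^T$ maps the latter back to the former. By the Schur test, $\|G\|\le1$.

Put $\mu_i=\langle\bar z,y_i\rangle$ and $\mu'_j=\langle z_j,\bar y\rangle$. Introduce the matrices

$$G^0_{ji}=\frac{\alpha_i\beta_j\langle Z_j,Y_i\rangle}{\sqrt{\mu_i\mu'_j}},\qquad S_{ji}=\sqrt{\alpha_i\beta_j}\,\langle Z_j,Y_i\rangle .$$

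The increments of the $y_i$ span at most $2N$ dimensions, and so do those of the $z_j$. Hence the ordinary block of $G$ differs from $G^0$ by a matrix of rank at most $4N$. This difference is nonnegative and dominated entrywise by that block, so its spectral norm is at most one. Thus

$$\|G\|_{\rm tr}\ge\|G^0\|_{\rm tr}-4N.$$

The matrix $S$ is a product of two matrices, formed by the vectors $\sqrt{\beta_j}Z_j$ and $\sqrt{\alpha_i}Y_i$. Each has Frobenius norm $\sqrt\vartheta$. The matrix identity of Lemma 2.3 gives $\|S\|_{\rm tr}=\vartheta$.

Delete from $S$ the columns with $\mu_i>80\alpha_i$. Their weights $\alpha_i$ sum to at most $m/80\le\vartheta/16$. The trace norm of a product is at most the product of the Frobenius norms, so the deletion lowers the trace norm by at most $\vartheta/4$. Delete likewise the rows with $\mu'_j>80\beta_j$.

The remaining matrix has trace norm at least $\vartheta/2$. It is obtained from a submatrix of $G^0$ by scaling rows and columns by factors at most $\sqrt{80}$. Therefore

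$$\|G\|_{\rm tr}\ge\vartheta/160-4N.$$

For large $\vartheta$, Lemma 3.2 applies with $k=\vartheta/200$, $\pi_i=\mu_i/m$ and $\pi'_j=\mu'_j/m$.

(3) *The update.* If the call has an answer in $A\times B$, give it and change nothing. Otherwise give the answer from Lemma 3.2, and add $a$ to $A$ and $b$ to $B$. Put

$$\hat y_\pm=\frac{y_{i_\pm}}{|\langle b,y_{i_\pm}\rangle|}\in K,\qquad\hat z_\pm=\frac{z_{j_\pm}}{|\langle z_{j_\pm},a\rangle|}\in K^*.$$

Then $\langle b,\hat y_\pm\rangle=\langle\hat z_\pm,a\rangle=\pm1$. Assertions (ii) and (iii) give, for all choices of signs,

$$\langle\bar z,\hat y_\pm\rangle\le\sqrt{\frac{640m}k},\qquad\langle\hat z_\pm,\bar y\rangle\le\sqrt{\frac{640m}k},\qquad\langle\hat z_\pm,\hat y_\pm\rangle\le\frac C{\sqrt k}.$$

Add to each $y_i$ the vector $|\langle b,y_i\rangle|\,\hat y_\pm$, with the sign that makes the sum orthogonal to $b$. Similarly, add $|\langle b,y_*-x_0\rangle|\,\hat y_\pm$ to $y_*$. The vectors $\hat y_\pm$ are orthogonal to the old $B$, so all primal orthogonality relations now hold.

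By (i) and the Cauchy inequality, the coefficients used sum to at most

$$\sum_{y\in\{x_0,y_*,y_i\}}|\langle b,y\rangle|\le\sqrt{32m}.$$

Update the dual vectors in the same way. The new value of $m$ is at most

$$m+2\sqrt{32m}\sqrt{\frac{640m}k}+32m\,\frac C{\sqrt k}\ \le\ m\Big(1+\frac C{\sqrt\vartheta}\Big).$$

Thus, for a small absolute $c$, we have $m\le4\vartheta+\vartheta/8$ during the first $c\sqrt\vartheta$ calls. By (3.7), condition (3.2) holds, and Lemma 3.1 completes the proof. □

## 4 Path-Following without a Barrier

We follow the pairs of Lemma 2.2 by long steps. During a step the metric is frozen, and centrality is restored by a first-order method. Jiang, Kyng and Zöcklein [7] use a scheme of this kind for linear programming. As in their work, the distance to the next target is bounded by the classical orthogonality of primal and dual directions. Here the convex set $\mathcal D$ replaces the equations of the central path.

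**Lemma 4.1** *Let a feasible pair $w=(x,s)\in\rho\mathcal D$ have gap $\gamma\le6\theta\rho^2$, and let $\rho/2\le\rho_+\le2\rho$. Then $C\theta$ calls suffice to find a feasible pair in $\rho_+\mathcal D$ with gap at most $2\theta\rho_+^2$.*

*Proof* Take $H$ satisfying (2.1) for $w$. Equip $E\times E^*$ with the Euclidean norm given by $\|(h,g)\|^2=\|h\|_H^2+(\|g\|_H^*)^2$. Put $\mathcal A=w+(L\times L^\perp)$. The known affine function

$$\ell(x',s')=\langle s,x'\rangle+\langle s',x\rangle-\gamma$$

coincides with $\langle s',x'\rangle$ on $\mathcal A$.

Set $\delta=1/73$ and $\rho_*=(1+\delta)\rho_+$, and define

$$T=\{v\in\rho_*\mathcal D:\ \ell(v)\le\theta\rho_*^2\}.$$

This set is closed and convex, and it is known to the method. By Lemma 2.2, it contains a point $w^*=(x^*,s^*)\in\mathcal A$. By (2.1),

$$\|x\|_H\le\frac\gamma\rho,\qquad\|s\|_H^*\le\frac\gamma\rho,\qquad\|x^*\|_H+\|s^*\|_H^*\le\frac{\ell(w^*)+\gamma}\rho .\tag{4.1}$$

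Hence $\|w^*-w\|\le(\theta\rho_*^2+3\gamma)/\rho\le23\theta\rho$.

Apply the fast gradient method, starting at $w$, to the function $\frac12\operatorname{dist}^2(\cdot,T)$ on $\mathcal A$. This function is convex, has a 1-Lipschitz gradient, and vanishes at $w^*$. Its gradient requires one projection onto $T$ and one onto $L\times L^\perp$. The latter costs two calls, because in (1.2) the vector $h$ is the projection of $H^{-1}r$ onto $L$, and $g$ is the projection of $r$ onto $L^\perp$.

By Proposition 2.1(iv), after $C\theta$ calls we have a point

$$v\in\mathcal A,\qquad v=v'+e,\qquad v'\in T,\qquad\|e\|\le\delta\rho .$$

Put $w_+=(v+\delta w)/(1+\delta)\in\mathcal A$. Since $\delta w+e\in K\times K^*$, we have $v+\delta w\in\rho_*\mathcal D$. Thus $w_+\in\rho_+\mathcal D$.

By (4.1), $\ell(v)\le\theta\rho_*^2+2\delta\gamma$. Since $\ell(w)=\gamma\le24\theta\rho_+^2$, we obtain

$$\ell(w_+)\le\frac{\theta\rho_*^2+3\delta\gamma}{1+\delta}\le(1+73\delta)\,\theta\rho_+^2=2\theta\rho_+^2 .\qquad\square$$

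**Theorem 4.1** *Let $0<\epsilon\le1/3$. From a centered pair $(x_0,s_0)$, a feasible pair with gap at most $\epsilon\langle s_0,x_0\rangle$ can be found in $C\theta\ln(1/\epsilon)$ calls. From an arbitrary interior pair of eccentricity $\chi_0$, it can be found in $C\theta\ln(\theta\chi_0/\epsilon)$ calls.*

*Proof* For a centered pair, define $\rho$ by $\langle s_0,x_0\rangle=4\theta\rho^2$. Then $(x_0,s_0)\in\rho\mathcal D$. Apply Lemma 4.1 repeatedly with $\rho_+=\rho/2$. After $j$ applications the gap is at most $4^{-j}\langle s_0,x_0\rangle$.

In the general case, scale $s_0$ so that $\langle s_0,x_0\rangle=\theta$. This does not change $\chi_0$. Choose $\bar s$ with $(x_0,\bar s)\in\mathcal D$ and $\langle\bar s,x_0\rangle\le\theta$. Consider the auxiliary objectives and levels

$$s^j=\bar s+2^js_0,\qquad\rho_j=2^{j/2},\qquad j=0,1,\dots$$

We maintain a pair $(x,s)\in\rho_j\mathcal D$ that is feasible for the objective $s^j$ and has gap at most $2\theta\rho_j^2$. For $j=0$ we take $(x_0,s^0)$. Since $\langle s-s^j,x-x_0\rangle=0$,

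$$\langle s^j,x\rangle\le\langle s,x\rangle+\langle s^j,x_0\rangle\le4\theta\rho_j^2.\tag{4.2}$$

Therefore $(x,s+2^js_0)\in\rho_j\mathcal D$ is feasible for $s^{j+1}$ and has gap at most $6\theta\rho_j^2$. Lemma 4.1 takes us from $j$ to $j+1$.

By (2.2) and (4.2), we have $s\succeq s^j/(4\theta)$ and $s_0\succeq\bar s/\chi_0$. Hence $s-\bar s\succeq s/2$ as soon as $2^j\ge8\theta\chi_0$. At that moment the pair $(x,2^{-j}(s-\bar s))$ is feasible for (1.1), and its gap is at most $2\theta$. By (2.3), its eccentricity is at most $4\theta$. It remains to apply the first part. □

Theorems 3.1 and 4.1 together prove (1.4).

*Remark 4.1* It follows that $\mathcal N(K,\epsilon)\le C\,\mathcal N(K,1/3)^2\ln(1/\epsilon)$ for every regular cone. Thus the cost of a crude estimate of the optimal value controls the cost of high accuracy.

## 5 Applications

We apply (1.4) to three questions:

1. Which geometric property of a cone permits a small number of Newton systems?
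2. Is a barrier with a small parameter necessary for this?
3. Can the two sides of (1.4) be brought closer?

### 5.1 Riemannian Distances

The interior of $K$ carries the *Thompson distance*

$$d_T(x,y)=\min\{t\ge0:\ e^{-t}x\preceq y\preceq e^tx\}.$$

It is the path distance of the local norms $|h|_x=\min\{t:-tx\preceq h\preceq tx\}$; see [17].

Let $D(K)$ be the infimum of the numbers $D$ for which some continuous Riemannian metric on $\operatorname{int}K$ has a distance $\sigma$ with $d_T\le\sigma\le D\,d_T$. The metric need not be a Hessian. By differentiation in one direction and integration in the other, this condition is equivalent to the following inequality for its local norms:

$$|h|_x\le\|h\|_x\le D|h|_x\qquad\forall x\in\operatorname{int}K,\ h\in E.\tag{5.1}$$

**Theorem 5.1** *For every regular cone, $D(K)\le\theta(K)\le4D(K)^3$.*

*Proof* Let $(x,s)$ be a Dikin pair with gap at most $\theta$ and operator $H$. By (1.3), $|h|_x\le\|h\|_H$. If $|h|_x\le1$, then $x\pm h\in K$, and (2.1) gives

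$$\|h\|_H\le\tfrac12\|x+h\|_H+\tfrac12\|x-h\|_H\le\langle s,x\rangle\le\theta .$$

These bounds persist near $x$ up to factors arbitrarily close to one. Averaging the quadratic forms by a partition of unity gives $D(K)\le\theta$.

Conversely, assume (5.1) and fix $x$. Apply Lemma 2.3(i) to the norm $\|\cdot\|_x$, and renormalize the vectors. We obtain

$$x=\sum_i\lambda_iY_i,\qquad Y_i\in K,\qquad|Y_i|_x=1,\qquad\kappa:=\sum_i\lambda_i\ge\theta_x/D,$$

with $\lambda_i>0$. It suffices to prove that $\kappa\le4D^2$.

Since $x-Y_i\in\partial K$, there are $Z_i\in K^*$ with $\langle Z_i,Y_i\rangle=\langle Z_i,x\rangle=1$. Draw $l=\lceil\kappa\rceil$ independent indices with probabilities $\lambda_i/\kappa$, and denote the corresponding vectors by $Y^{(a)},Z^{(a)}$. Put

$$x'=\eta x+\sum_{a=1}^lY^{(a)}\in\operatorname{int}K .$$

For small $\eta>0$,

$$\mathbb E\langle Z^{(a)},x'\rangle=\eta+1+(l-1)/\kappa\le2 .$$

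Every signed sum of the $Y^{(a)}$ has $|\cdot|_{x'}$-norm at most one. Averaging its squared Riemannian norm over the signs, we get

$$D^2\ge\sum_a\|Y^{(a)}\|_{x'}^2\ge\sum_a|Y^{(a)}|_{x'}^2\ge\sum_a\langle Z^{(a)},x'\rangle^{-2}.$$

By the Jensen inequality, the expectation of the right-hand side is at least $l/4\ge\kappa/4$. □

**Corollary 5.1** *For every regular cone and $0<\epsilon\le1/3$,*

$$c\sqrt{D(K)}\le\mathcal N(K,\epsilon)\le C\,D(K)^3\ln(1/\epsilon).$$

*In particular, $\mathcal N(K,\epsilon)=O(\ln(1/\epsilon))$ holds uniformly on a family of cones if and only if $D(K)$ is bounded on this family.*

### 5.2 Comparison with Self-Concordant Barriers

For the standard cones the two parameters agree. Indeed, suppose that $y_1,\dots,y_m\in K$ and $z_1,\dots,z_m\in K^*$ satisfy $\langle z_j,y_i\rangle=\delta_{ij}$. Take $x=\sum_iy_i+\eta\bar x$ with $\bar x\in\operatorname{int}K$. For a Dikin pair $(x,s)$, relation (2.2) gives $\langle s,y_i\rangle\ge1/\langle z_i,x\rangle$. Summing and letting $\eta\to0$, we obtain $\theta\ge m$.

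Thus $\theta=\nu(K)=m$ for $R^m_+$ and for the cone of positive semidefinite $m\times m$ matrices. On these cones, Theorem 3.1 gives a lower bound of order $\sqrt{\nu(K)}$.

For other cones the parameters can be far apart. Let $\psi$ be a differentiable convex function on $R^n$, and assume that the cone

$$K_\psi=\operatorname{cl}\{(\tau,t,u):\ \tau>0,\ t\ge\tau\psi(u/\tau)\}$$

is regular. For $u\in R^n$ and $\delta>0$, consider the section

$$S(u,\delta)=\{v:\ \psi(u+v)-\psi(u)-\langle\psi'(u),v\rangle\le\delta\}.$$

**Lemma 5.1** *Suppose that every section satisfies $W\subseteq S(u,\delta)\subseteq dW$ for some ellipsoid $W$ centered at the origin. Then $\theta(K_\psi)\le4d$.*

*Proof* Every interior point is a positive multiple of some $x=(1,\psi(u)+\delta,u)$. The invertible linear map

$$(\tau,t,u')\mapsto\Big(\tau,\ \frac{t-\tau\psi(u)-\langle\psi'(u),u'-\tau u\rangle}{\delta},\ u'-\tau u\Big)$$

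sends $x$ to $(1,1,0)$. It sends $K_\psi$ to $K_{\tilde\psi}$, where $\tilde\psi\ge0$, $\tilde\psi(0)=0$ and $\{\tilde\psi\le1\}=S(u,\delta)$.

Let $|\cdot|$ be the norm with unit ball $W$. By convexity of $\tilde\psi$,

$$\{|v|\le\min(\tau,t)\}\subseteq K_{\tilde\psi}\subseteq\{\tau,t\ge0,\ |v|\le d\max(\tau,t)\}.$$

Take $\|(\tau,t,v)\|_H^2=2(\tau^2+t^2+|v|^2)$. The unit ball around $(1,1,0)$ lies in the smaller set. On the larger set, the norm is at most $2d(\tau+t)$. Hence $(1,1,0)$ and $2d(1,1,0)$ form a Dikin pair. □

The cone of Example 1.1 is $K_\psi$ with $\psi(u)=\frac12\|u\|_2^2+\frac32\|u_+\|_2^2$. The squared distance to an orthant, which appears here, is a classical obstruction to second-order smoothing in Hilbert space; compare [19].

**Theorem 5.2** *We have $\theta(K_n)\le8$. Every self-concordant barrier for $K_n$ has parameter $\nu\ge n/25000$.*

*Proof* The function $\psi$ satisfies

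$$\tfrac12\|v\|_2^2\le\psi(u+v)-\psi(u)-\langle\psi'(u),v\rangle\le2\|v\|_2^2.\tag{5.2}$$

Thus Lemma 5.1 applies with $d=2$.

Restrict a $\nu$-self-concordant barrier to the plane $\tau=1$. This gives a nondegenerate barrier $F(t,u)$ for the epigraph of $\psi$. Put

$$f(u)=\min_t\,[t+F(t,u)].$$

By Proposition 2.1(i), $F'_t\ge-\nu/(t-\psi(u))$, so the minimum is attained at some $t(u)$. The second and third derivatives of $f$ along $h$ equal those of $F$ along $(t'(u)h,h)$. Hence $f$ is self-concordant and nondegenerate on $R^n$.

At the point $(t(u),u)$ we have $F'=(-1,f'(u))$ and $t(u)\ge\psi(u)$. Proposition 2.1(i) gives

$$\psi(u+v)\ge\psi(u)+\langle f'(u),v\rangle-\nu\qquad\forall v\in R^n.$$

Comparing this with (5.2), we obtain

$$\|f'(u)-\psi'(u)\|_2^2\le8\nu\qquad\forall u\in R^n.\tag{5.3}$$

Let $\Delta=1/16$, and consider three points of the grid $\{-\Delta,0,\Delta\}^n$ that differ only in the $i$th coordinate. The values of $\partial_i\psi$ at these points are $-\Delta$, $0$ and $4\Delta$. Suppose that $|\partial_if-\partial_i\psi|\le\Delta/2$ at all three.

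By the mean value theorem, $\partial_i^2f$ is then at most 2 at one point of the segment, and at least 3 at another. By self-concordance, $(\partial_i^2f)^{-1/2}$ is 1-Lipschitz along the segment. This is a contradiction, since $2^{-1/2}-3^{-1/2}>2\Delta$.

Averaging (5.3) over the grid now gives $8\nu\ge\frac n3(\Delta/2)^2$, that is, $\nu\ge n/24576$. □

For a logarithmically homogeneous barrier, consider a central pair and any pair whose gap is smaller by a factor $\epsilon$. Their primal-dual Riemannian distance is at least $\sqrt{\nu/2}\,\ln(1/\epsilon)$; see [16, Sect. 5]. Together with Theorems 4.1 and 5.2, this proves all assertions of Example 1.1.

### 5.3 Optimality of the Exponents

Let $K=R^m_+$. A centered pair $(x,s)$ lies on the central path of the barrier $-\sum_i\omega_i\ln x_i$, where $\omega_i=x_is_i/\min_jx_js_j\ge1$. The parameter of this barrier is $\chi(x,s)\le4m$. Standard path-following [14] therefore gives $\mathcal N(K,\epsilon)\le C\sqrt m\ln(1/\epsilon)$. Hence the exponent $1/2$ in (1.4) cannot be increased.

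The exponent 1 cannot be decreased either.

**Theorem 5.3** *For every $\eta>0$, there is a sequence of regular cones with $\theta\to\infty$ and $\mathcal N(K,1/3)\ge c\,\theta^{1-\eta}$.*

*Proof* Choose $p\in(2,3]$ so that $q=p/(p-1)$ satisfies $q/2\ge1-\eta$. Let $n$ be a large power of two, and put

$$\psi(u)=\|u\|_p^p,\qquad K=K_\psi,\qquad d=n^{1/2-1/p}.$$

(1) *The parameter.* By the Taylor formula, $\psi(u+v)-\psi(u)-\langle\psi'(u),v\rangle$ is within absolute factors of

$$\sum_i\big(|u_i|^{p-2}v_i^2+|v_i|^p\big).$$

This is the estimate behind [1, 3]. Since $\|v\|_p\le\|v\|_2\le d\|v\|_p$, the ellipsoid

$$W=\Big\{v:\ \delta^{-1}\sum_i|u_i|^{p-2}v_i^2+\delta^{-2/p}\|v\|_2^2\le c\Big\}$$

satisfies $W\subseteq S(u,\delta)\subseteq CdW$. By Lemma 5.1, $\theta\le Cd$.

Take $x_0=s_0=(1,1,0)$. We have $|(0,0,u)|_{x_0}=\|u\|_p$, and the Banach–Mazur distance from $\ell_p^n$ to $\ell_2^n$ equals $d$. Thus $\theta\ge D(K)\ge d$. The proof of Lemma 5.1, with $u=0$ and $\delta=1$, gives $\chi(x_0,s_0)\le4d$. So this pair is centered.

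(2) *The oracle.* We maintain (3.1) with

$$y_*=(\tfrac18,\tfrac18,u),\qquad z_*=(\tfrac18,\tfrac18,v),$$

starting from $u=v=0$. As long as $\|u\|_p\le1/8$ and $\|v\|_q\le1/8$, these vectors lie in $K$ and $K^*$ and satisfy (3.2).

Suppose that $N\le d$ calls have been answered. Consider the vectors $h\in R^n$ such that $(0,0,h)$ is orthogonal to $A$ and $B$, and $h$ is orthogonal to

$$u,\qquad v,\qquad\nabla\|u\|_p^2,\qquad\nabla\|v\|_q^q .$$

They form a subspace of codimension at most $2N+4$. Let $P$ be the orthogonal projector onto it.

Let $\{e_j\}$ be the standard basis of $R^n$, and let $\{h_i\}$ be an orthonormal Hadamard basis, so that $\|h_i\|_p=1/d$. In Lemma 3.2, take the ordinary members

$$y_i=d^{1/2}(0,0,Ph_i),\qquad z_j=d^{-1/2}(0,0,Pe_j),$$

and the special members $(x_0-y_*)/2$ and $(s_0-z_*)/2$.

The matrix $G$ is block diagonal. Its special entry lies in $[0,1]$, and its ordinary block has the singular values of $P$. Hence, for large $n$, the lemma applies with $k=n/2$.

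Recall that $\|\cdot\|_p\le\|\cdot\|_2$, $\|\cdot\|_q\le d\|\cdot\|_2$ and $d^3\le\sqrt n$. For large $n$, we get

$$\sum_i\|y_i\|_p^2\le2d\Big(\frac n{d^2}+2N+4\Big)\le\frac{4n}d,\qquad\sum_j\|z_j\|_q^2\le\frac2d\big(n+d^2(2N+4)\big)\le\frac{4n}d .$$

Choose $\pi_i=d\|y_i\|_p^2/(4n)$ and $\pi'_j=d\|z_j\|_q^2/(4n)$.

If the call has an answer in $A\times B$, nothing changes. Otherwise, assertions (i) and (ii) of Lemma 3.2 allow us to restore (3.1) by adding a multiple of $y_{i_+}$ to $y_*$ and a multiple of $z_{j_+}$ to $z_*$. The increments satisfy

$$\|\Delta u\|_p\le Cd^{-1/2},\qquad\|\Delta v\|_q\le Cd^{-1/2}.$$

They are orthogonal to the two gradients above. The standard smoothness inequalities for $\ell_p$ and $\ell_q$ therefore give

$$\|u+\Delta u\|_p^2\le\|u\|_p^2+2\|\Delta u\|_p^2,\qquad\|v+\Delta v\|_q^q\le\|v\|_q^q+2\|\Delta v\|_q^q .$$

Thus both norms remain at most $1/8$ during the first $c\,d^{q/2}$ calls. By Lemma 3.1,

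$$\mathcal N(K,1/3)\ge c\,d^{q/2}\ge c\,\theta^{1-\eta}.\qquad\square$$

We conclude that (1.4) has the best exponents possible for bounds in terms of $\theta(K)$ alone.

## References

1. D. Adil, R. Kyng, R. Peng, S. Sachdeva, Iterative refinement for $\ell_p$-norm regression, in *Proc. 30th ACM-SIAM Symposium on Discrete Algorithms* (2019)
2. X. Allamigeon, S. Gaubert, N. Vandame, No self-concordant barrier interior point method is strongly polynomial, in *Proc. 54th ACM Symposium on Theory of Computing* (2022)
3. S. Bubeck, M.B. Cohen, Y.T. Lee, Y. Li, An homotopy method for $\ell_p$ regression provably beyond self-concordance and in input-sparsity time, in *Proc. 50th ACM Symposium on Theory of Computing* (2018)
4. A. Deza, E. Nematollahi, T. Terlaky, How good are interior point methods? Klee–Minty cubes tighten iteration-complexity bounds. *Math. Program.* **113**, 1–14 (2008)
5. P. Hartman, G. Stampacchia, On some non-linear elliptic differential-functional equations. *Acta Math.* **115**, 271–310 (1966)
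6. R. Hildebrand, A lower bound on the barrier parameter of barriers for convex cones. *Math. Program.* **142**, 311–329 (2013)
7. S. Jiang, R. Kyng, G. Zöcklein, Solving linear programs in truly matrix multiplication time. arXiv:2612.24403
8. F. John, Extremum problems with inequalities as subsidiary conditions, in *Studies and Essays Presented to R. Courant on his 60th Birthday* (Interscience, New York, 1948), pp. 187–204
9. G. Kornowski, O. Shamir, The oracle complexity of simplex-based matrix games. arXiv:2412.06990
10. Y.T. Lee, A. Sidford, Solving linear programs with $\tilde O(\sqrt{\mathrm{rank}})$ linear system solves. arXiv:1910.08033
11. A. Nemirovski, Information-based complexity of linear operator equations. *J. Complexity* **8**, 153–175 (1992)
12. A. Nemirovski, D. Yudin, *Problem Complexity and Method Efficiency in Optimization* (Wiley, New York, 1983)
13. Yu. Nesterov, *Lectures on Convex Optimization*, 2nd edn. (Springer, Cham, 2018)
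14. Yu. Nesterov, A. Nemirovskii, *Interior-Point Polynomial Algorithms in Convex Programming* (SIAM, Philadelphia, 1994)
15. Yu. Nesterov, A. Nemirovski, Primal central paths and Riemannian distances for convex sets. *Found. Comput. Math.* **8**, 533–560 (2008)
16. Yu. Nesterov, M.J. Todd, On the Riemannian geometry defined by self-concordant barriers and interior-point methods. *Found. Comput. Math.* **2**, 333–361 (2002)
17. R.D. Nussbaum, Finsler structures for the part metric and Hilbert's projective metric and applications to ordinary differential equations. *Differential Integral Equations* **7**, 1649–1707 (1994)
18. L. Tunçel, Generalization of primal-dual interior-point methods to convex optimization problems in conic form. *Found. Comput. Math.* **1**, 229–254 (2001)
19. J.C. Wells, Differentiable functions on Banach spaces with Lipschitz derivatives. *J. Differential Geom.* **8**, 135–152 (1973)
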